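# Supply Functions That Preserve $L^\natural$-Convexity: A Characterization and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many structural results in inventory theory rely on the fact that optimizing over order quantities preserves $L^\natural$-convexity. Chen, Gao, and Pang (2018) proved that this remains true when orders are truncated by independent random capacities. We ask which other forms of supply uncertainty have this property. We consider real-valued states, Lipschitz costs that are bounded below, and independent suppliers whose deliveries are integrable and stochastically increasing in the order. In this setting we give a necessary and sufficient condition: as the order grows, the position of the marginal delivered unit must advance at least as fast as the delivery itself, in the sense of the usual stochastic order. If deliveries are nonnegative and ordering nothing delivers nothing, random capacity is the only supply function that qualifies. Without this restriction the class is much larger. It contains bounded proportional yields with bounded orders and sufficiently diffuse Laplace noise, and it contains a supply function that admits no $L^\natural$-convex reformulation. We apply the results to assemble-to-order and dual-sourcing systems.

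## 1. Introduction

A firm with unreliable suppliers must choose its orders before it knows what will arrive. Let $z$ be its vector of inventory levels, $x$ the remaining state variables, and $S_{i,q_i}$ the random amount that supplier $i$ delivers against an order $q_i$. The ordering step of the firm's dynamic program is

$$Tf(x,z)=\inf_{q}\,E\big[f(x,\;z_1+S_{1,q_1},\dots,z_n+S_{n,q_n})\big]. \tag{1}$$

When the state is multidimensional, monotonicity and sensitivity results are usually derived by showing that this step preserves $L^\natural$-convexity. Chen, Gao, and Pang (2018), hereafter CGP, showed that it does for independent random capacities, $S_q=q\wedge K$. Their proof replaces the order by a capacity-contingent decision, which makes the problem an $L^\natural$-convex program.

Random capacity is only one model of supply uncertainty. Which supply functions make (1) preserve $L^\natural$-convexity? And is a reformulation of the CGP type always the reason?

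We answer both questions for independent suppliers with integrable, stochastically increasing deliveries, and for Lipschitz costs that are bounded below. The answer depends on the *marginal unit*, that is, the random level at which an extra unit of supply arrives when the order is increased. Preservation holds exactly when, as the order grows, no quantile of the delivery moves faster than any quantile of the marginal unit.

Under random capacity, the marginal unit sits at $q$ and moves at speed one, and the delivery never moves faster. Under a proportional yield $qY$, a high-yield delivery outruns a low-yield marginal unit, and preservation fails.

### 1.1. Related Literature

Two streams of work are relevant. The first concerns $L^\natural$-convexity (Murota 2003) and its use in inventory models; see Zipkin (2008) and the survey of Chen and Li (2021). The closest result is Theorem 3 of CGP. Chen and Gao (2019) extend the CGP transformation to positively dependent capacities and two-part fees. Both papers treat truncation and give sufficient conditions.

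The second stream concerns general supply functions, which include random yield (Henig and Gerchak 1990) and random capacity (Ciarallo et al. 1994). Feng and Shanthikumar (2018) take the mean delivery as the decision variable, a device we adopt. They obtain convexity for supply functions that are stochastically linear in midpoint. Feng et al. (2019) and Federgruen et al. (2025) develop this approach for multisourcing.

Appendix B of CGP shows that the objective need not be $L^\natural$-convex in the mean deliveries. This rules out one method of proof, but it does not determine when the value function $Tf$ is $L^\natural$-convex. We know of no earlier characterization of these supply functions.

We borrow two further ideas. The distribution that we call the marginal unit appears in the probabilistic mean value theorem of Di Crescenzo (1999). The principle that diffuse background noise can turn a comparison of moments into stochastic dominance is due to Pomatto et al. (2020); see also Mu et al. (2024).

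### 1.2. Our Contribution

Our main result is the necessary and sufficient condition of Theorem 1 in Section 2. The same condition characterizes the preservation of submodularity for costs that are convex in each inventory level, and it yields monotone optimal policies.

Section 3 proves a converse to the CGP theorem. If deliveries are nonnegative and a zero delivery can be ordered, preservation forces the supplier to be equivalent to a random capacity, even if its delivery options are not stochastically ordered. Section 4 shows that additive noise can restore preservation, and Section 5 treats dual sourcing. Appendix B gives a supply function that preserves $L^\natural$-convexity but has no $L^\natural$-convex reformulation, so the answer to our second question is negative.

Unlike CGP, we do not treat integer variables or constraints that link different orders. Also, preservation always refers to a whole class of costs. A particular model may have an $L^\natural$-convex value function even when our condition fails.

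Increasing and decreasing are meant weakly. We write $e$ for the all-ones vector, $e_j$ for a unit vector, and $\le_{st}$ for the usual stochastic order. A *cost function* is a real-valued Lipschitz function that is bounded below. If $f$ is a cost function, so is $Tf$. We call $f(x,v)$ *coercive* if for each $x$ there are $\eta>0$ and $\kappa$ with $f(x,v)\ge\eta\|v\|_1-\kappa$.

A function $g$ is $L^\natural$-convex if $g(x-te)$ is submodular in $(x,t)$. Equivalently (CGP, Section 2.2),

$$g(x)+g(x')\ge g\big((x+\lambda e)\wedge x'\big)+g\big(x\vee(x'-\lambda e)\big)\qquad\forall\,x,x',\ \lambda\ge0. \tag{2}$$

Taking $x=y-\lambda e_j$ and $x'=y+\lambda e_j$ shows that $g$ is midpoint convex in each coordinate. Any sum of convex functions of single coordinates and of differences of two coordinates is $L^\natural$-convex.

We use three facts from Topkis (1998, Sections 2.6–2.8):

- On a product of finitely many intervals, submodularity is equivalent to decreasing differences in every pair of coordinates.
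- Partial minimization preserves submodularity.
- The minimizers of a submodular function form a sublattice. The greatest minimizer, when it exists, increases in any parameter that has decreasing differences with the decision.

## 2. Characterization and Preservation Properties

### 2.1. The Marginal Unit

A *supply function* is a nonempty family of integrable distributions on $\mathbb R$ that is totally ordered by $\le_{st}$. Each member is determined by its mean, and we write $S(\mu)$ for the member with mean $\mu$.

We realize all members as quantile functions of one uniform random variable, using independent uniforms for different suppliers. Stochastic inequalities between members, or between their translates, then hold pointwise, and $E|S(a)-S(b)|=|a-b|$. Adding $L^1$ limits to the family does not change (1). We therefore assume that the set $I$ of attainable means is closed.

For $a<b$ in $I$, the *marginal unit* $M(a,b)$ is a random variable with density

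$$\frac{P(S(b)>t)-P(S(a)>t)}{b-a}.$$

By Fubini's theorem, every Lipschitz function $\phi$ satisfies

$$E\phi(S(b))-E\phi(S(a))=(b-a)\,E\phi'(M(a,b)). \tag{3}$$

**Definition 1.** A supply function is *margin-leading* if $I$ is an interval and, for all $a<b\le c<d$ in $I$, there is $\delta\ge0$ such that

$$S(c)\le_{st}S(b)+\delta\qquad\text{and}\qquad M(a,b)+\delta\le_{st}M(c,d). \tag{4}$$

By (3), the case $b=c$ says that $E\phi(S(\mu))$ is convex in $\mu$ for every convex Lipschitz $\phi$. This is stochastic convexity in the sense of Shaked and Shanthikumar (1988). The additional requirement comes from $b<c$.

The next lemma, proved in Appendix A, lets us check the definition in terms of the order quantity.

**Lemma 1.** *Let the order $q$ range over an interval $\mathcal Q$. Suppose there are weights $w(q)>0$ and random variables $M_q$ such that*

$$E\phi(S_{q'})-E\phi(S_q)=\int_q^{q'}w(u)\,E\phi'(M_u)\,du \tag{5}$$

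*for all $q<q'$ and all Lipschitz $\phi\in C^1$. The supply function is margin-leading if, for all $q<q'$ in the interior of $\mathcal Q$, there is $\delta\ge0$ with*

$$S_{q'}\le_{st}S_q+\delta\qquad\text{and}\qquad M_q+\delta\le_{st}M_{q'}. \tag{6}$$

*The converse holds if $M_q$ is continuous in distribution.*

**Example 1.** Let $S_q=q\wedge K$ with $K\in[0,\infty]$ and $0\le q<\operatorname{ess\,sup}K$. Then $w(q)=P(K>q)$ and $M_q=q$, so (6) holds with $\delta=q'-q$.

**Example 2.** Let $S_q=(q+N)\wedge K$ for $q\ge0$. Here $N\ge0$ is an integrable uncontrolled flow that shares the capacity with the order. Suppose $K$ is independent of $N$ and has a positive log-convex survival function $\bar F$ on $[0,\infty)$, as exponential distributions and their mixtures do.

Then $M_q=q+N_q$, where the law of $N_q$ is proportional to $\bar F(q+y)P(N\in dy)$. Log-convexity makes $N_q$ increasing in the likelihood ratio order. Hence (6) holds with $\delta=q'-q$.

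**Example 3.** Let $S_q=qY$, where $Y\in[0,1]$, $EY>0$, and $q$ ranges over a nondegenerate subinterval of $[0,\infty)$. Then $M_q=q\tilde Y$, where $\tilde Y$ has the size-biased law $yP(Y\in dy)/EY$. Condition (6) becomes $\operatorname{ess\,sup}Y\le\operatorname{ess\,inf}\tilde Y$. It holds if and only if $Y$ takes a single nonzero value.

### 2.2. Preservation of Structural Properties

We begin with one supplier. For a coercive convex cost function $\phi$ on $\mathbb R$, let $T\phi(z)=\min_{\mu\in I}E\phi(z+S(\mu))$, and let $\mu(\phi,z)$ be the greatest minimizer. It exists because the objective is continuous and grows at least linearly in $|\mu|$.

**Lemma 2.** *Let $S$ be margin-leading. Let $\phi$ and $\psi$ be coercive convex cost functions with $\psi-\phi$ decreasing. Then*

(a) *$z+S(\mu(\phi,z))\le z'+S(\mu(\psi,z'))$ whenever $z\le z'$;*

(b) *$T\psi-T\phi$ is decreasing.*

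**Proof.** (a) Put $d=\mu(\phi,z)$ and $a=\mu(\psi,z')$. The claim is clear if $d\le a$. Otherwise, choose $a<b<c<d$ and take $\delta$ from (4). Using right derivatives,

$$E\psi'(z+\delta+M(a,b))\le E\phi'(z+M(c,d))\le0<E\psi'(z'+M(a,b)).$$

The first inequality follows from (4), convexity, and $\psi'\le\phi'$. The other two follow from (3), because $d$ is a minimizer and $a$ is a greatest minimizer. Since $\psi'$ is increasing, $z+\delta<z'$. Thus $z+S(c)\le z'+S(b)$ by (4). Now let $b\downarrow a$ and $c\uparrow d$.

(b) Put $\phi_\theta=\phi+\theta(\psi-\phi)$ for $\theta\in[0,1]$. For fixed $z$, the minimizers lie in a compact set that does not depend on $\theta$. Hence $\theta\mapsto T\phi_\theta(z)$ is Lipschitz. It is a minimum of affine functions, so its derivative, where it exists, is the slope of any affine function attaining the minimum. Therefore

$$T\psi(z)-T\phi(z)=\int_0^1E\big[(\psi-\phi)\big(z+S(\mu(\phi_\theta,z))\big)\big]\,d\theta.$$

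By part (a), applied with both functions equal to $\phi_\theta$, the integrand is decreasing in $z$. Q.E.D.

For $n$ suppliers, write $S(\mu)=(S_1(\mu_1),\dots,S_n(\mu_n))$ and $H(x,z,\mu)=Ef(x,z+S(\mu))$. Let $T_i$ be the one-supplier operator of $S_i$.

**Lemma 3.** *Let every $S_i$ be margin-leading. Let $f$ be a coercive submodular cost function that is convex in each $v_i$. Then $H(x,z,\cdot)$ has a greatest minimizer $\mu^*(x,z)$, and the random vector*

$$V(x,z)=z+S(\mu^*(x,z))$$

*is increasing in $(x,z)$.*

**Proof.** Each $S_i(\mu_i)$ increases pointwise, so $H$ is submodular in $(x,\mu)$ for fixed $z$. By continuity and coercivity, its minimizers in $\mu$ form a nonempty compact sublattice. Thus $\mu^*$ exists and increases in $x$, and so does $V$.

Now fix $x$ and $z_{-i}$. For a vector $\nu$ of mean deliveries from the other suppliers, define

$$\phi_\nu(v_i)=Ef\big(x,v_i,\;z_{-i}+S_{-i}(\nu)\big).$$

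This is a coercive convex cost function, and $\phi_{\nu'}-\phi_\nu$ is decreasing when $\nu\le\nu'$. By independence, $\min_{\mu_i}H=T_i\phi_\nu(z_i)$.

This partial minimum is submodular in $\nu$. By Lemma 2(b), it has decreasing differences in $(z_i,\nu)$. Its greatest minimizer in $\nu$ is $\mu^*_{-i}$, which therefore increases in $z_i$. So $V_{-i}$ increases in $z_i$. Finally, $\mu_i^*=\mu(\phi_{\mu^*_{-i}},z_i)$, and Lemma 2(a) shows that $V_i$ increases in $z_i$. Q.E.D.

We can now state the main result.

**Theorem 1 (Characterization).** *For independent supply functions $S_1,\dots,S_n$, the following statements are equivalent. In* (a) *and* (b)*, the dimension of $x$ is arbitrary.*

(a) *$Tf$ is $L^\natural$-convex for every $L^\natural$-convex cost function $f$.*

(b) *$Tf$ is submodular for every submodular cost function $f(x,v)$ that is convex in each $v_i$.*

(c) *Every $S_i$ is margin-leading.*

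**Proof.** *(c) implies (b).* Convolve $f$ with a smooth density supported in a ball of radius $\eta$ about the origin, and add $\eta\sum_i(1+v_i^2)^{1/2}$. The resulting function $f_\eta$ is smooth and coercive and satisfies the hypotheses of (b). We have $f_\eta\ge f-O(\eta)$, and the objective converges for each fixed $\mu$. Hence $Tf_\eta\to Tf$ pointwise, and we may assume that $f$ is smooth and coercive.

Write $g=Tf$ and $p=(x,z)$. We have $g\le H(\cdot,\mu^*(p))$, with equality at $p$. Consequently, whenever $g$ has a partial derivative in a coordinate $s$ at $p$,

$$\partial_sg(p)=\partial_sH(p,\mu^*(p)).$$

Let $p'$ be obtained from $p$ by increasing one coordinate other than $s$. Since $g$ is Lipschitz, it suffices to show that $\partial_sg(p')\le\partial_sg(p)$ whenever both derivatives exist. Integration in $s$ then gives decreasing differences.

If $s=x_j$, then $\partial_sg(p)=E\,\partial_{x_j}f(x,V(p))$. The inequality follows from Lemma 3 and the submodularity of $f$. This settles every pair that contains a coordinate of $x$.

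It remains to consider $s=z_i$ when some other $z_k$ is increased. Define

$$\phi(v_i)=Ef(x,v_i,V_{-i}(p)),\qquad\psi(v_i)=Ef(x,v_i,V_{-i}(p')).$$

By Lemma 3, $\psi-\phi$ is decreasing. Along the line through $p$ in direction $z_i$,

$$g\le T_i\phi\le H(\cdot,\mu^*(p)),$$

with equality at $p$. Hence $(T_i\phi)'(z_i)$ exists and equals $\partial_{z_i}g(p)$. In the same way, $(T_i\psi)'(z_i)=\partial_{z_i}g(p')$. Lemma 2(b) gives the required inequality.

*(b) implies (a).* If $f$ is an $L^\natural$-convex cost function, then

$$\tilde f((x,t),v)=f(x-te,v-te) \tag{7}$$

satisfies the hypotheses of (b). Therefore $T\tilde f((x,t),z)=Tf(x-te,z-te)$ is submodular.

*(a) implies (c).* By using costs that involve only one $v_i$, we may take $n=1$. Let $\Phi$ be the class of $C^2$ functions $\phi$ such that $\phi''>0$ and $\phi'$ is bounded and takes both signs. We proceed in three steps.

*Step 1: For $\phi\in\Phi$, the minimizer $\mu(\phi,z)$ is unique, and $z+S(\mu(\phi,z))$ is stochastically increasing in $z$.*

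Let $\Psi$ be a distribution function with a continuous, compactly supported density, and let $\psi(v)=\int_{-\infty}^v\Psi$. For small $\epsilon>0$, the function $\phi-\epsilon\psi$ is convex and bounded below. Thus

$$f(x,v)=\phi(v)-\epsilon\psi(v)+\epsilon\psi(v-x)$$

is an $L^\natural$-convex cost function with $f(0,\cdot)=\phi$. Put $g=Tf$. If $\mu$ is any minimizer of $E\phi(z+S(\mu))$, then

$$g(x,z)\le g(0,z)-\epsilon x\,E\Psi(z+S(\mu))+O(x^2).$$

The midpoint inequality $g(x,z)\ge2g(0,z)-g(-x,z)$ supplies a matching lower bound. Therefore

$$\partial_xg(0,z)=-\epsilon\,E\Psi(z+S(\mu)).$$

So $E\Psi(z+S(\mu))$ is the same for all minimizers. It increases in $z$ because $g$ is submodular. The functions $\Psi$ determine both distributions and the order $\le_{st}$, which proves Step 1.

*Step 2: $I$ is an interval, and $E\phi(z+S(\mu))$ is convex in $\mu$ for every $\phi\in\Phi$ and every $z$.*

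The class $\Phi$ is invariant under translation, so let $z=0$ and $h(\mu)=E\phi(S(\mu))$. Let $(\underline\lambda,\bar\lambda)$ be the range of $\phi'$. For $\lambda$ in this range, $\phi(v)-\lambda v$ belongs to $\Phi$. By Step 1, $h(\mu)-\lambda\mu$ has a unique minimizer $\hat\mu(\lambda)\in I$. The map $\hat\mu$ is increasing and has a closed graph, so it is continuous.

Suppose that $a=\sup_\lambda\hat\mu(\lambda)$ is smaller than some $b\in I$. Then $a\in I$, and letting $\lambda\uparrow\bar\lambda$ gives $h(b)-h(a)\ge\bar\lambda(b-a)$. This contradicts (3), because $\phi'<\bar\lambda$. The same argument applies at the lower end.

The range of $\hat\mu$ therefore contains $(\inf I,\sup I)$, so $I$ is an interval. The continuous function $h$ has a supporting line at every interior point and hence is convex.

*Step 3: Condition (4) holds.*

Fix $a<b\le c<d$. If $M(a,b)+\delta\not\le_{st}M(c,d)$, some bounded $C^1$ function with positive derivative has a larger expectation under the first variable than under the second. Subtracting a constant and integrating, we obtain $\phi\in\Phi$ with

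$$E\phi'(\delta+M(a,b))>0>E\phi'(M(c,d)). \tag{8}$$

For $\delta=0$, this contradicts Step 2 and (3). Hence there is a largest number $\delta^*$ with $M(a,b)+\delta^*\le_{st}M(c,d)$, and $0\le\delta^*<\infty$.

For any $\delta>\delta^*$, choose $\phi$ as in (8). By (3) and Step 2, $\mu(\phi,\delta)<b$ and $\mu(\phi,0)>c$. Step 1 then gives

$$S(c)\le_{st}S(\mu(\phi,0))\le_{st}\delta+S(\mu(\phi,\delta))\le_{st}\delta+S(b).$$

Letting $\delta\downarrow\delta^*$ proves (4). Q.E.D.

**Remark 1.** If the sets $I_i$ are compact, statement (a) extends to every proper, lower semicontinuous, $L^\natural$-convex $f$ that is bounded below, possibly with value $+\infty$. Indeed, the functions $f_k(p)=\inf_{p'}\{f(p')+k\|p-p'\|_1\}$ are $L^\natural$-convex cost functions that increase to $f$. Monotone convergence and compactness give $Tf_k\uparrow Tf$, and (2) passes to the limit.

The next theorem describes the optimal policy.

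**Theorem 2.** *Let the $S_i$ be independent and margin-leading, and let $f$ be a coercive $L^\natural$-convex cost function. Under the greatest optimal solution, the inventory after delivery, $V(x,z)$, is increasing in $(x,z)$, and*

$$V(x+\omega e,z+\omega e)\le V(x,z)+\omega e\qquad\text{for all }\omega>0.$$

**Proof.** Monotonicity is Lemma 3. Apply that lemma to the function $\tilde f$ in (7), comparing $t=-\omega$ with $t=0$. This gives $\mu^*(x+\omega e,z+\omega e)\le\mu^*(x,z)$, which is the second claim. Q.E.D.

## 3. Zero Orders and Assemble-to-Order Systems

Most procurement models assume that deliveries are nonnegative and that ordering nothing delivers nothing. Under these two assumptions, CGP's model is essentially the only possible one. The result does not even require the delivery options to be ordered.

A *menu* is any set $\mathcal P$ of integrable distributions on $[0,\infty)$ that contains the point mass at zero. Define

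$$T_{\mathcal P}f(x,z)=\inf_{S\in\mathcal P}Ef(x,z+S),\qquad W(S,S')=\int|P(S\le t)-P(S'\le t)|\,dt.$$

Here $W$ is the Wasserstein distance, which equals $E|S-S'|$ under the quantile coupling.

**Theorem 3 (Rigidity).** *For a menu $\mathcal P$, the operator $T_{\mathcal P}$ preserves $L^\natural$-convexity of cost functions if and only if there is a random variable $K\in[0,\infty]$ such that*

(i) *$E(t-S)^+\ge E(t-K)^+$ for all $S\in\mathcal P$ and $t\ge0$;*

(ii) *$\inf_{S\in\mathcal P}W(S,q\wedge K)=0$ for all $q\ge0$.*

*In that case, $T_{\mathcal P}f(x,z)=\inf_{q\ge0}Ef(x,z+q\wedge K)$ for every cost function $f$ that is convex in $v$. If $\mathcal P$ is also a supply function, its members are exactly the laws of $q\wedge K$, together with the law of $K$ when $EK<\infty$.*

**Proof.** Suppose that $T_{\mathcal P}$ preserves $L^\natural$-convexity. Put $\pi(t)=\inf_{S\in\mathcal P}E(t-S)^+$, and let $g=T_{\mathcal P}f$ for

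$$f(x,y,v)=\sum_{j=1}^k(x_j-v)^++(v-y)^+.$$

Fix $q\ge0$, $x\in[0,q]^k$, and $L\ge q$. The zero delivery shows that $g(x,q,q)=g(x,L,q)=g(0,L,0)=0$. Submodularity, first in $(y,z)$ and then in $x$, yields

$$g(x,q,0)\le g(x,L,0)\le\sum_jg(x_je_j,L,0).$$

As $L\to\infty$, the right side decreases to $\sum_j\pi(x_j)$. Hence

$$\inf_{S\in\mathcal P}\Big\{E(S-q)^++\sum_j\big[E(x_j-S)^+-\pi(x_j)\big]\Big\}\le0.$$

Every term here is nonnegative. Let the $x_j$ run through a dense subset of $[0,q]$. Since the functions $t\mapsto E(t-S)^+$ are 1-Lipschitz, we obtain $S_k\in\mathcal P$ such that

$$E(S_k-q)^+\to0,\qquad E(t-S_k)^+\to\pi(t)\quad\text{for all }t\in[0,q].$$

As $q$ is arbitrary, $\pi$ is convex on $[0,\infty)$. It is also increasing and 1-Lipschitz, with $\pi(0)=0$. Define $K$ by $P(K\le t)=\pi'(t+)$. Then $\pi(t)=E(t-K)^+$, which proves (i).

Derivatives of convergent convex functions converge almost everywhere. Therefore

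$$W(S_k,q\wedge K)=\int_0^q|P(S_k\le t)-P(K\le t)|\,dt+E(S_k-q)^+\to0,$$

which proves (ii).

Conversely, assume (i) and (ii). Let $\phi$ be a coercive convex cost function, and let $q$ minimize it over $[0,\infty)$. For some finite nonnegative measure $\gamma$ and all $v\ge0$,

$$\phi(v)\ge\phi(v\wedge q)=\phi(q)+\int_{(0,q]}(t-v)^+\,\gamma(dt).$$

So (i) gives $E\phi(S)\ge E\phi(q\wedge K)$ for all $S\in\mathcal P$. Together with (ii), this shows that the two infima in the theorem agree. To remove coercivity, add $\eta|v|$ and let $\eta\downarrow0$. Preservation now follows from Example 1 and Theorem 1.

Finally, let $\mathcal P$ be a supply function. It is closed under $L^1$ limits, so by (ii) it contains every $q\wedge K$, and also $K$ if $EK<\infty$. By (i), every member has mean at most $EK$. The listed laws attain all such means, and a member is determined by its mean. Q.E.D.

The failure of preservation already appears in a one-period instance of CGP's assemble-to-order model. One product requires one unit of each of two components. The first component is replenished from $\mathcal P$ and has unit holding cost. The second has a fixed stock $x$ and no holding cost. The unit shortage cost is one, and demand $D$ equals $q$ or $L\ge q$ with equal probability. The cost

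$$f(x,v)=E\big[v+D-2\min(x,v,D)\big]$$

is $L^\natural$-convex. If $g=T_{\mathcal P}f$ is submodular, so that the two stocks are complements, then

$$\Delta(q,L):=g(q,0)+g(L,q)-g(L,0)-g(q,q)\le0.$$

**Proposition 1.** *Suppose that $K\in[0,\infty]$ stochastically dominates every member of the menu and is a limit in distribution of members. Such a $K$ always exists when the menu is a supply function. Then*

$$\lim_{L\to\infty}\Delta(q,L)=\inf_{S\in\mathcal P}W(S,q\wedge K).$$

**Proof.** Up to the common constant $ED-q$, we have

$$f(q,v)=|v-q|,\qquad f(L,v)=(q-v)^++(v-L)^+.$$

The zero delivery is optimal at $z=q$ in both cases, so $g(q,q)=g(L,q)$. It follows that

$$\Delta(q,L)\to\inf_{S\in\mathcal P}E|S-q|-E(q-K)^+.$$

Under the quantile coupling, $S\le K$, and therefore $|S-q|-(q-K)^+=|S-q\wedge K|$. Q.E.D.

The limiting violation of complementarity is thus exactly the distance from the menu to the truncated order $q\wedge K$. For a proportional yield that is uniform on $[0,1]$, with unrestricted orders, it equals $(\sqrt2-1)q$.

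Two capacitated suppliers of the same component can also destroy complementarity. If their capacities are independent and equal to 0 or 1 with equal probability, the menu $\{q_1\wedge K_1+q_2\wedge K_2\}$ has limiting violation $1/4$ at $q=1$.

## 4. Random Yield with Additive Noise

Suppose now that the inventory also receives a shock $N$, such as a record error or a net flow of returns. The shock is integrable and independent of all other supply variables. Theorem 3 no longer applies, and the decisive quantity turns out to be the variance of the delivery.

**Theorem 4.** *Let $S$ be a uniformly bounded supply function whose means form a nondegenerate compact interval $I$.*

(a) *If $S+N$ is margin-leading for some shock $N$, then $\operatorname{Var}S(\mu)$ is convex in $\mu$.*

(b) *Suppose $S(\mu)$ has the law of $s(\mu,\Xi)$, where $s$ is $C^2$ in $\mu$ and $s,s_\mu,s_{\mu\mu}$ are bounded. Suppose also that $\operatorname{Var}S(\mu)$ has a positive second derivative on $I$. Then there is $\epsilon>0$ such that $S+N$ is margin-leading whenever $N$ has a positive density $\rho$ on $\mathbb R$ whose logarithm is $\epsilon$-Lipschitz.*

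**Proof.** (a) The marginal unit of $S+N$ is $M(a,b)+N$. Let $h(\mu)=E[S(\mu)^2]$. By boundedness and (3), $h$ is Lipschitz and $2EM(a,b)=(h(b)-h(a))/(b-a)$. Taking expectations in (4) gives

$$\frac{h(d)-h(c)}{d-c}-\frac{h(b)-h(a)}{b-a}\ge2\delta\ge2(c-b).$$

Thus $h'(c)-h'(b)\ge2(c-b)$ at interior points of differentiability $b<c$. Hence $h(\mu)-\mu^2$ is convex.

(b) We have $Es_\mu=1$ and $Es_{\mu\mu}=0$. The assumption on the variance gives $\eta>0$ such that $E[s_\mu^2+ss_{\mu\mu}]\ge1+2\eta$ on $I$.

Let $\Pi(\mu,t)=E(S(\mu)+N-t)^+$. For $u$ in a bounded set, $\rho(t-u)=\rho(t)(1+O(\epsilon))$. Therefore, with constants that depend only on the bounds for $s$ and its derivatives,

$$\begin{aligned}
\Pi_{tt}&=E\rho(t-s)=\rho(t)(1+O(\epsilon)),\\
-\Pi_{\mu t}&=E[s_\mu\rho(t-s)]=\rho(t)(1+O(\epsilon)),\\
\Pi_{\mu\mu}&=E\Big[s_\mu^2\rho(t-s)+s_{\mu\mu}\int_0^s\rho(t-u)\,du\Big]\ge\rho(t)(1+2\eta-O(\epsilon)).
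\end{aligned}$$

The last identity uses $Es_{\mu\mu}=0$.

Put $r=1+\eta$. For small $\epsilon$, these estimates show that $-\Pi_t(\mu,t+r\mu)$ decreases in $\mu$ and $\Pi_\mu(\mu,t+r\mu)$ increases in $\mu$. Now $-\Pi_t(\mu,\cdot)$ is the survival function of $S(\mu)+N$. Likewise, $\Pi_\mu(\mu,\cdot)$ is the survival function of a variable $M_\mu$ that satisfies (5) for $S+N$, with $q=\mu$ and $w=1$. Thus (6) holds with $\delta=r(\mu'-\mu)$. Q.E.D.

Part (b) applies to every nonconstant bounded proportional yield with bounded orders. For this model we can find the exact amount of Laplace noise required. The proof is in Appendix A.

**Proposition 2.** *Let $S_q=qY+N$, where $0\le q\le\bar q$, $0<\bar q<\infty$, $Y\in[0,1]$, and $EY>0$.*

(a) *If $N$ has density $e^{-|t|/\sigma}/(2\sigma)$, then $S$ is margin-leading if and only if*

$$\frac{E[Ye^{\theta Y}]}{E[e^{\theta Y}]}\le\frac{E[Y^2e^{-\theta Y}]}{E[Ye^{-\theta Y}]},\qquad\text{where }\theta=\bar q/\sigma. \tag{9}$$

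(b) *If $N$ is normal with positive variance, then $S$ is margin-leading if and only if $Y$ takes a single nonzero value.*

For a uniform yield and $\theta=1$, the two sides of (9) are approximately 0.582 and 0.608. So Laplace noise with $\sigma\ge\bar q$ restores preservation, whereas normal noise never does.

## 5. Dual Sourcing with General Supply Functions

Consider the finite-horizon dual-sourcing model in Section 3 of CGP. The lead times differ by $k$ periods, and the state $z=(z_1,\dots,z_k)$ lists the cumulative pipeline inventories. We replace the two truncated orders by nonnegative supply functions $S_R$ (regular) and $S_E$ (expedited). Supplies and demands are mutually independent and independent over time, and the demands $D_t$ are integrable.

Let $c_R,c_E>0$ be the costs per delivered unit, and let $\alpha\in(0,1]$ be the discount factor. Let $B_t$ be the expected linear holding and backlogging cost, which is a convex cost function. With terminal value zero, the optimality equations are

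$$J_t(z)=\inf_{\mu_R,\mu_E}E\,G_t\big(z,\;z_k+S_R(\mu_R),\;-S_E(\mu_E)\big),$$

where

$$G_t(z,y,u)=c_R|y-z_k|+c_E|u|+B_t(z_1-u)+\alpha EJ_{t+1}\big((z_2,\dots,z_k,y)-(D_t+u)e\big).$$

**Theorem 5.** *If $S_R$ and $S_E$ are margin-leading, then every $J_t$ is $L^\natural$-convex. In each period there are optimal deliveries $S_R^*(z)$ and $S_E^*(z)$ such that $z_k+S_R^*(z)$ is stochastically increasing in $z$, $S_E^*(z)$ is stochastically decreasing in $z$, and*

$$S_j^*(z)-\omega\le_{st}S_j^*(z+\omega e)\le_{st}S_j^*(z),\qquad j\in\{R,E\},\ \omega>0.$$

**Proof.** The family $-S_E$ is margin-leading. Its marginal units are the negatives of those of $S_E$, and reflection leaves the two inequalities in (4) unchanged.

Suppose that $J_{t+1}$ is an $L^\natural$-convex cost function. Then so is $G_t$, by Proposition 1(a), (c), and (d) of CGP. It is also coercive in $(y,u)$. We have $J_t(z)=TG_t(z,(z_k,0))$, and the set of points $(z,(z_k,0))$ is closed under the two operations in (2). Theorem 1 completes the induction.

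The policy statements follow from Theorem 2, applied to the chain

$$(z,(z_k,0))\le(z+\omega e,(z_k+\omega,0))\le(z+\omega e,(z_k+\omega,\omega)).$$

Q.E.D.

Example 1 recovers the $L^\natural$-convexity proved by CGP. Example 2 extends it to suppliers whose capacities have log-convex survival functions and are shared with an uncontrolled inflow.

## 6. Conclusion

For independent, stochastically ordered supplies and Lipschitz costs bounded below, one comparison between the delivery and its marginal unit decides whether optimal ordering preserves $L^\natural$-convexity. Among nonnegative supply functions that allow a zero delivery, it singles out random capacity. In other settings it admits new models, including one for which no $L^\natural$-convex reformulation exists. Our necessity argument uses small perturbations of real-valued states, so the corresponding characterization for integer states remains open.

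## Appendix A. Proofs

**Proof of Lemma 1.** Taking $\phi(v)=v$ in (5) shows that the mean is continuous and strictly increasing in $q$. Hence $I$ is an interval whose interior corresponds to the interior of $\mathcal Q$. Comparing (3) with (5), we see that $M(a,b)$ is a mixture of the $M_u$ over orders whose means lie between $a$ and $b$. By taking limits, this remains true when $a$ or $b$ is an endpoint added by closure.

Let $b\le c$ be the means of interior orders $q\le q'$. If (6) holds, then $M_u$ is stochastically increasing. Thus $M(a,b)\le_{st}M_q$ and $M_{q'}\le_{st}M(c,d)$. This proves (4), with $\delta=0$ when $b=c$.

Conversely, assume (4). The least $\delta$ with $S(c)\le_{st}S(b)+\delta$ satisfies (4) for all $a<b$ and $d>c$. Letting $a\uparrow b$ and $d\downarrow c$, and using the continuity of $M_u$, gives (6). Q.E.D.

**Proof of Proposition 2.** Here $M_q=q\tilde Y+N$, with $\tilde Y$ as in Example 3. Let $\rho$ be the density of $N$, and let $Z$ be either $Y$ or $\tilde Y$. By the implicit function theorem, the quantile of $qZ+N$ located at $t$ has derivative

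$$u_Z(q,t)=\frac{E[Z\rho(t-qZ)]}{E[\rho(t-qZ)]}$$

with respect to $q$. Condition (6) says that each quantile of $M_q$ minus each quantile of $S_q$ is increasing in $q$. It is therefore equivalent to

$$\sup_tu_Y(q,t)\le\inf_tu_{\tilde Y}(q,t)\qquad\text{for }0<q<\bar q. \tag{A.1}$$

(a) Let $k_Z(\theta)=E[Ze^{\theta Z}]/E[e^{\theta Z}]$, which is continuous and increasing in $\theta$. The function $\rho(t-qy)e^{-qy/\sigma}$ decreases in $y$, and $\rho(t-qy)e^{qy/\sigma}$ increases in $y$. Likelihood ratio comparisons give

$$k_Z(-q/\sigma)\le u_Z(q,t)\le k_Z(q/\sigma).$$

The lower bound is attained for $t\le0$ and the upper bound for $t\ge q$. So (A.1) is equivalent to $k_Y(\bar q/\sigma)\le k_{\tilde Y}(-\bar q/\sigma)$, which is (9).

(b) For a normal density, $u_Z(q,t)$ tends to $\operatorname{ess\,sup}Z$ as $t\to\infty$ and to $\operatorname{ess\,inf}Z$ as $t\to-\infty$. Hence (A.1) reduces to the condition in Example 3. Q.E.D.

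## Appendix B. A Comparison to the Transformation Approach

For one supplier, write $\tau(\phi)=\inf_qE\phi(S_q)$. An *$L^\natural$-convex reformulation* consists of a probability space and a functional $C:L^1\to\mathbb R\cup\{+\infty\}$ with two properties. First, $C$ satisfies (2), with $e$ the constant random variable 1. Second,

$$\tau(\phi)=\inf_{V\in L^1}\{C(V)+E\phi(V)\}\quad\text{for every convex cost function }\phi. \tag{B.1}$$

The CGP transformation has this form, with $C$ the indicator function of $\{0\le V\le K\}$. The definition allows any probability space and any $L^\natural$-convex constraints and penalties.

**Proposition 3.** *For $0\le q\le2$, let $S_q$ take each of the values*

$$q\wedge1,\qquad1+(q\vee1),\qquad q+4$$

*with probability $1/3$. This supply function preserves $L^\natural$-convexity of cost functions, but it has no $L^\natural$-convex reformulation.*

**Proof.** Equation (5) holds with $w=2/3$. The variable $M_q-q$ is uniform on $\{0,4\}$ for $q<1$ and uniform on $\{1,4\}$ for $q\ge1$. Thus (6) holds with $\delta=q'-q$, and Theorem 1 gives preservation.

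Suppose that $C$ is a reformulation. Taking $\phi=0$ shows that $C\ge0$. Let $\phi_\pm(v)=(1+(v\pm7)^2)^{1/2}$. Since $\phi_+$ is strictly increasing on $[0,6]$, we have $\tau(\phi_+)=E\phi_+(S_0)$. Let $V_k$ be a minimizing sequence in (B.1) for $\phi_+$.

Let $\chi$ be either $\phi_+$ or a compactly supported $C^2$ function. For small $|\epsilon|$, the function $\phi_++\epsilon\chi$ is a convex cost function that is increasing on $[0,6]$. Therefore

$$E(\phi_++\epsilon\chi)(S_0)\le C(V_k)+E(\phi_++\epsilon\chi)(V_k).$$

Using both signs of $\epsilon$, we get $E\chi(V_k)\to E\chi(S_0)$. It follows that $V_k$ converges in distribution to $S_0$, that the sequence is uniformly integrable, and that $C(V_k)\to0$. The same argument with $\phi_-$ gives a sequence $V_k'$ with these properties and with limit $S_2$.

Along a subsequence, $(V_k,V_k')$ converges in distribution to a pair $(X,X')$. Here $X$ is uniform on $\{0,2,4\}$ and $X'$ is uniform on $\{1,3,6\}$. By (2) and $C\ge0$, we have $C((V_k+\lambda)\wedge V_k')\to0$ for every $\lambda\ge0$. Then (B.1) gives

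$$\tau(\phi)\le E\phi\big((X+\lambda)\wedge X'\big) \tag{B.2}$$

for every convex cost function $\phi$.

With $\lambda=0$ and $\phi=\phi_+$, this forces $X\le X'$ almost surely. So $(X,X')$ is uniform on $\{(0,1),(2,3),(4,6)\}$.

Now take $\lambda=1$ and $\phi(v)=|v-3|$. The variable $(X+1)\wedge X'$ is uniform on $\{1,3,5\}$, so the right side of (B.2) equals $4/3$. But $E|S_q-3|=5/3$ for every $q\in[0,2]$, a contradiction. Q.E.D.
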